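\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Convergence, period two, or chaos: inexact proximal algorithms with long steps and nonconvex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Jiang, Cheng and Zhu state that their inexact proximal DC algorithm converges for all stepsizes below $2/L$, whatever the semi-algebraic penalty. For nonconvex penalties this fails beyond $1/L$, and we ask what the algorithm does instead. If the smooth part is quadratic, we prove that for every stepsize, every closed semi-algebraic penalty and almost every linear term, each bounded sequence converges to a cycle of period at most two. Discontinuous proximal maps, arbitrary tie-breaking and errors $O(k^{-\alpha})$ with $\alpha>1$ are allowed. No sufficient descent is available, and the proof replaces it by a generic error bound. We also prove a converse. Unless the potential of the forward step is convex, quadratic or a concave ridge function, suitable penalties produce attracting cycles of every period, as well as chaos that survives small errors. The set of possible periods is therefore always $\{1\}$, $\{1,2\}$ or all positive integers. We apply the results to hard thresholding, proximal gradient and DC algorithms.
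\end{abstract}

\tableofcontents

\section{Introduction}
Many nonconvex and nonsmooth problems have the form
\[
\min_{x\in\R^N}\ \Xi(x)=f(x)+g(x)-h(x),
\]
where $f$ and $h$ have Lipschitz gradients, $h$ is convex, and the penalty $g$ is closed, that is, proper and lower semicontinuous. The inexact DC algorithm for this problem is
\begin{equation}\label{dc}
x^{k+1}\in\prox_{\gamma g}\bigl(x^k-\gamma(\nabla f(x^k)-\nabla h(x^k))+e^k\bigr),
\end{equation}
with stepsize $\gamma>0$ and errors $e^k$. For $h=0$ it is the inexact proximal gradient algorithm. Sun, Jiang, Cheng and Zhu \cite{SJCZ} built a framework for such iterations. It turns an approximate sufficient descent condition into convergence of the whole sequence, provided that the objective is coercive and semi-algebraic and $\|e^k\|=O(k^{-\alpha})$ with $\alpha>1$.

\subsection{Motivation: stepsizes that the descent argument does not reach}
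Let $L_f$ be a Lipschitz constant of $\nabla f$. Section 4.4 of \cite{SJCZ} asserts convergence of \eqref{dc} for $0<\gamma<2/L_f$, with no convexity of $g$. The descent estimate given there has the coefficient $1/\gamma$, whereas the proximal inequality yields only $1/(2\gamma)$ for a general $g$. The assertion itself fails. Take $f(x)=x^2/2$ and $h=0$, and let $g$ be the indicator function of $\{-1,1\}$. For $1<\gamma<2$ and $x^0=1$, the exact iteration is $x^{k+1}=-x^k$.

In this example the even and the odd iterates still converge. This suggests a question: \emph{for which smooth parts and stepsizes is period two the worst that a penalty can cause, and what happens for the others?}

The answer is expressed through the functions
\[
\psi=\tfrac12\|\cdot\|^2-\gamma(f-h),\qquad \Phi=\tfrac12\|\cdot\|^2+\gamma g .
\]
To speak of generic data, we fix a matrix $M\in\R^{m\times N}$ and replace $f(x)$ by $f(x)-\ip{d}{Mx}$, where $d\in\R^m$. The choice $M=I$ gives all linear perturbations, and for a least squares loss $\frac12\|Mx-d\|^2$ the vector $d$ is the observation. Iteration \eqref{dc} becomes
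\begin{equation}\label{it}
x^{k+1}\in\argmin\ell_k,\qquad \ell_k:=\Phi-\ip{u^k}{\cdot},\qquad u^k:=\nabla\psi(x^k)+\gamma M^{\top}d+e^k .
\end{equation}
Throughout, \emph{quadratic} means polynomial of degree at most two.

\subsection{A framework without sufficient descent}
Let $J:\R^n\to(-\infty,+\infty]$ be closed and semi-algebraic, let $B:\R^n\to\R^m$ be linear, and put $J_d(z)=J(z)-\ip{d}{Bz}$. We consider sequences $z^k\in\dom J$ for which there are numbers $G_k\ge0$, points $\hat z^k$ and Fr\'echet subgradients $w^k\in\hat\partial J_d(\hat z^k)$ such that, for large $k$,
\begin{equation}\label{H}
\left\{\begin{array}{l}
J_d(z^k)-J_d(z^{k+1})\ge G_k-\eta_k\|z^{k+1}-z^k\|,\\[2pt]
\|\hat z^k-z^k\|+\|w^k\|\le C\rho_k,\\[2pt]
|J_d(\hat z^k)-J_d(z^k)|\le C\rho_k^2 .
\end{array}\right.
\end{equation}
Here $\eta_k$ is a positive multiple of $k^{-\alpha}$ and $\rho_k:=\sqrt{G_k}+\eta_k$. The letter $C$ denotes constants that do not depend on $k$.

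Nothing in \eqref{H} bounds the step by the gap $G_k$, so a long step may produce no descent. The core of the proof is that, for almost every $d$, the geometry of $J_d$ supplies the missing bound for $Bz^k$. When $\psi$ is quadratic, we apply this with $z^k$ a pair of consecutive iterates.

\subsection{Related work}
The framework of \cite{SJCZ} extends those of \cite{ABS,FGP}, and a later one for non-descent methods is \cite{QMLM}. In each of them the decrease controls the step, up to errors. For general penalties, the known range for \eqref{dc} is $\gamma<1/L_f$ \cite{ABS,LP}. Longer steps are possible for weakly convex penalties \cite{Bay}. Iterative hard thresholding with $\gamma<1/L_f$ is treated in \cite{BD}. In \cite{GDT}, cycles of first-order methods are found by searching over the smooth function, which we keep fixed.

The closest results come from neural networks. Goles and Olivos \cite{GO} proved that symmetric threshold networks have period at most two, and Poljak and Turz\'{\i}k \cite{PT} traced this to convexity. Continuous states were studied in \cite{MW}, and Koiran \cite{Koi} obtained convergence to a single cycle for generic networks. Our two-point Lyapunov function comes from this literature \cite{GFP,MW}. Those arguments rely on a finite state space or on strict descent, and a general penalty gives neither.

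Passing from a small gap to a nearby almost critical point is Ekeland's argument. It is used for algorithms in \cite{DIL2}, and auxiliary points also appear in the framework of \cite{BOPR}. Generic linear perturbations of all the variables are studied in \cite{DIL1}. Our perturbation reaches at most half of the variables of the Lyapunov function, whose critical points need not be isolated. The error bound that we use is a nonsmooth form of the strict Thom condition of \cite{KP}, and its proof follows the classical method.

\subsection{Contribution and organization}
Theorem \ref{main1} proves convergence to a cycle of period at most two for quadratic smooth parts, with no restriction on the stepsize or on the semi-algebraic penalty. Theorem \ref{main2} determines the possible periods for every smooth part and every stepsize. Together they show that, when $\psi$ is neither convex nor a concave ridge function, the period-two property characterizes quadratic smooth parts. We know of no earlier converse of this kind.

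Section 2 collects the tools. Section 3 proves convergence and Section 4 proves the classification. Section 5 treats specific algorithms, and Section 6 concludes.

\section{Preliminaries}
\subsection{Subdifferential}
For $z\in\dom J$, we write $w\in\hat\partial J(z)$ if
\[
J(z')\ge J(z)+\ip{w}{z'-z}+o(\|z'-z\|)\quad\text{as } z'\to z .
\]
Suppose that a curve $z(s)$ and the function $J(z(s))$ are differentiable at $s$. Applying the definition on both sides of $s$ gives
\begin{equation}\label{chain}
\tfrac{d}{ds}J(z(s))=\ip{w}{z'(s)}\quad\text{for every } w\in\hat\partial J(z(s)).
\end{equation}

\begin{lemma}\label{ek}
Let $\ell=\Phi-\ip{u}{\cdot}$ be bounded below, let $x\in\dom\Phi$, and put $G=\ell(x)-\inf\ell$. There is a point $\hat x$ with
\[
\|\hat x-x\|\le\sqrt G,\qquad |\ell(\hat x)-\ell(x)|\le G,\qquad u+2(x-\hat x)\in\hat\partial\Phi(\hat x).
\]
\end{lemma}
\begin{proof}
Let $\hat x$ minimize the closed coercive function $\ell+\|\cdot-x\|^2$. Comparison with $x$ gives the first two claims, and Fermat's rule gives the third.
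\end{proof}

\subsection{Semi-algebraic functions}
A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semi-algebraic if its graph is. We freely use quantifier elimination, semi-algebraic choice and $C^1$ cell decomposition \cite{vdD}. In particular, a semi-algebraic set with empty interior is null.

We need two further results. The first is the two-sided Kurdyka--{\L}ojasiewicz inequality, and the second is Puiseux's theorem with a parameter.

\begin{lemma}[\cite{BDLS}]\label{kl}
Let $J$ be closed and semi-algebraic, $R>0$ and $c\in\R$. For every $\theta<1$ close enough to $1$ there is $\varepsilon\in(0,1)$ such that $|J(z)-c|^\theta\le\|w\|$ whenever $\|z\|\le R$, $|J(z)-c|\le\varepsilon$ and $w\in\hat\partial J(z)$.
\end{lemma}

\begin{lemma}[\cite{Paw}]\label{pui}
Let $I$ be an open interval and let $Y:I\times(0,1)\to\R^l$ be bounded and semi-algebraic. There are $s_0\in I$ and an integer $q\ge1$ such that $Y(s,t^q)$, $t>0$, extends analytically to a neighborhood of $(s_0,0)$.
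\end{lemma}

\section{Convergence analysis}
The proof has three steps. We establish the generic error bound, show that \eqref{H} makes $\rho_k$ summable, and verify \eqref{H} for the algorithm.

\begin{lemma}[Generic error bound]\label{eb}
Almost every $d\in\R^m$ has the following property. For all $R>0$ and $c\in\R$, there are $\omega\in\R^m$ and $C,\varepsilon>0$ such that
\begin{equation}\label{ebi}
\|Bz-\omega\|\le C\|w\|
\end{equation}
whenever $\|z\|\le R$, $|J_d(z)-c|\le\varepsilon$ and $w\in\hat\partial J_d(z)$.
\end{lemma}
\begin{proof}
It is enough to treat one integer $R$ at a time. Call $(z,w)$ \emph{admissible} for $d$ if $\|z\|\le R$ and $w\in\hat\partial J_d(z)$. Let $\Sigma$ be the set of $(d,c)$ for which $\|w\|+|J_d(z)-c|$ can be made arbitrarily small by admissible pairs. If $(d,c)\notin\Sigma$, then $\|w\|$ is bounded away from zero when $J_d(z)$ is near $c$, and \eqref{ebi} holds with $\omega=0$.

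The set $\Sigma$ is semi-algebraic. By Lemma \ref{kl}, its fiber over each $d$ is discrete, hence finite. After a null set of $d$ is removed, $\Sigma$ is therefore covered by finitely many graphs of $C^1$ semi-algebraic functions on open sets. Fix one such function $c(\cdot)$ and an index $j\le m$, and put
\[
r=(Bz)_j+\partial_jc(d).
\]
Call $d$ \emph{bad} if for every $t>0$ some admissible pair satisfies
\begin{equation}\label{bad}
|J_d(z)-c(d)|\le t,\qquad \|w\|<t|r| .
\end{equation}
If $d$ is bad for no $j$, then \eqref{ebi} holds at the level $c(d)$ with $\omega=-\nabla c(d)$. The bad set is semi-algebraic, so it remains to show that its interior is empty.

Suppose otherwise. Then it contains a segment $d(s)$, $s\in I$, whose velocity is the $j$th unit vector. Choose semi-algebraic maps $z(s,t)$ and $w(s,t)$ that are admissible for $d(s)$ and satisfy \eqref{bad}. Put
\[
\phi(s,t)=J_{d(s)}(z(s,t))-c(d(s)),
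\]
and apply Lemma \ref{pui} to $(z,\phi)$. Near $(s_0,0)$, either $\phi$ vanishes identically, or $\phi(s,t^q)=t^\nu U(s,t)$ with $U$ analytic and $U(\cdot,0)\not\equiv0$. In the second case we move $s_0$ slightly so that $U(s_0,0)\neq0$. In both cases, at $s=s_0$ and for all small $t$,
\[
\|\partial_sz\|\le C,\qquad |\partial_s\phi|\le C|\phi| .
\]
Since $w+B^\top d\in\hat\partial J(z)$, formula \eqref{chain} gives $\partial_s\phi=\ip{w}{\partial_sz}-r$. Lemma \ref{kl}, applied to $J_{d(s_0)}$, gives $|\phi|\le\|w\|$ for small $t$. Hence $|r|\le2C\|w\|<2Ct|r|$, which is impossible for small $t$.
\end{proof}

The next lemma holds for every $d$. As in \cite{SJCZ}, the errors are absorbed by leaving an exponent free.

\begin{lemma}\label{sum}
Let a bounded sequence $(z^k)$ satisfy \eqref{H} with $\alpha>1$. Then $\rho_k\to0$, and $J_d(z^k)$ and $J_d(\hat z^k)$ have a common finite limit $c$. Moreover, $\sum_k\rho_k<\infty$ if either $\alpha>2$ or
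\begin{equation}\label{step}
\|z^{k+1}-z^k\|\le C(\rho_k+\rho_{k+1})\quad\text{for large }k .
\end{equation}
\end{lemma}
\begin{proof}
The function $J_d$ is bounded below on bounded sets, and $\sum_k\eta_k\|z^{k+1}-z^k\|<\infty$. By the first line of \eqref{H}, $J_d(z^k)$ converges and $\sum_kG_k<\infty$. Together with the third line, this proves the first claim.

Put $\beta=\alpha$ if \eqref{step} holds, and $\beta=\alpha/2$ otherwise, so that $\beta>1$. Young's inequality in the first case, and boundedness in the second, give
\[
\eta_k\|z^{k+1}-z^k\|\le\tfrac14(G_k+G_{k+1})+Ck^{-2\beta}.
\]
Let $r_k=\sqrt{G_k}+k^{-\beta}$, and note that $\rho_k\le Cr_k$. Summing the first line of \eqref{H} from $k$ to infinity, we get
\[
T_k:=\sum_{j\ge k}r_j^2\le C\bigl(|J_d(z^k)-c|+k^{1-2\beta}\bigr).
\]
Apply Lemma \ref{kl} at $\hat z^k$ with an exponent $\theta\in[\beta/(2\beta-1),1)$. Since $\theta>1/2$, for large $k$ we have
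\[
|J_d(z^k)-c|\le C\rho_k^2+\|w^k\|^{1/\theta}\le Cr_k^{1/\theta},
\qquad k^{1-2\beta}\le k^{-\beta/\theta}\le r_k^{1/\theta}.
\]
Thus $T_k^\theta\le Cr_k$. By concavity,
\[
T_k^{1-\theta}-T_{k+1}^{1-\theta}\ge(1-\theta)T_k^{-\theta}r_k^2\ge r_k/C .
\]
The left side is summable, and hence so is $\rho_k$.
\end{proof}

For the rest of this section, $g$ is closed and semi-algebraic, and one of the following holds:
\begin{equation}\label{cases}
\psi\text{ is convex and semi-algebraic, and }\tau=1;\qquad
\psi\text{ is quadratic, and }\tau=2 .
\end{equation}

\begin{lemma}\label{ver}
There are $J$ and $B$, independent of $d$, with the following property. Every bounded sequence generated by \eqref{it} with $\|e^k\|=O(k^{-\alpha})$ yields a bounded sequence $(z^k)$ that satisfies \eqref{H} and
\begin{equation}\label{link}
\begin{aligned}
\|z^{k+1}-z^k\|&=\|x^{k+1}-x^{k+1-\tau}\|,\\
B(z^{k+1}-z^k)&=\gamma M(x^{k+1}-x^{k+1-\tau}).
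\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Let $k\ge2$ and choose $\eta_k\ge\|e^k\|+\|e^{k-1}\|$. Put
\[
G_k=\ell_k(x^{k+1-\tau})-\ell_k(x^{k+1})\ge0,
\]
and let $\hat x$ be given by Lemma \ref{ek} for $\ell_k$ and the point $x^{k+1-\tau}$.

\emph{The case $\tau=1$.} Take $J=\Phi-\psi$, $B=\gamma M$, $z^k=x^k$ and $\hat z^k=\hat x$. Up to a term independent of $x$,
\[
J_d(x)=\ell_k(x)+\ip{e^k}{x}-\bigl[\psi(x)-\psi(x^k)-\ip{\nabla\psi(x^k)}{x-x^k}\bigr].
\]
The bracket lies between $0$ and $C\|x-x^k\|^2$, which gives the first and third lines of \eqref{H}. The second line holds with
\[
w^k=e^k+2(x^k-\hat x)+\nabla\psi(x^k)-\nabla\psi(\hat x).
\]

\emph{The case $\tau=2$.} Write $\nabla\psi(x)=Ax+b$ with $A$ symmetric, and take
\[
J(x,y)=\Phi(x)+\Phi(y)-\ip{Ax}{y}-\ip{b}{x+y},\qquad B(x,y)=\gamma M(x+y).
\]
Let $z^k$ be the pair formed by $x^{k-1}$ and $x^k$, with the even index placed first. Let $\hat z^k$ be the same pair with $x^{k-1}$ replaced by $\hat x$. The function $J_d$ is symmetric and, up to a term independent of $x$,
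\[
J_d(x,x^k)=\ell_k(x)+\ip{e^k}{x}.
\]
This gives the first and third lines of \eqref{H}. Finally, $u^{k-1}\in\hat\partial\Phi(x^k)$, so
\[
\bigl(e^k+2(x^{k-1}-\hat x),\ e^{k-1}+A(x^{k-1}-\hat x)\bigr)\in\hat\partial J_d(\hat x,x^k).
\]
This gives the second line. The identities \eqref{link} are immediate in both cases.
\end{proof}

\begin{theorem}[Convergence result]\label{main1}
Let $g$ be closed and semi-algebraic, let $\gamma>0$, and assume \eqref{cases}. For almost every $d\in\R^m$, every bounded sequence generated by \eqref{it} with $\|e^k\|=O(k^{-\alpha})$ has the following properties.
\begin{enumerate}
\item If $\alpha>2$, then $\sum_k\|M(x^{k+\tau}-x^k)\|<\infty$.
\item Suppose that $\alpha>1$ and that, for some $\kappa>0$,
\begin{equation}\label{inj}
\|x-x'\|\le\kappa\|M(x-x')\|\quad\text{for all }x,x'\in\dom g ,
\end{equation}
which is automatic for $M=I$. Then $\sum_k\|x^{k+\tau}-x^k\|<\infty$, and the sequence converges to a cycle of the exact iteration with period at most $\tau$.
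\end{enumerate}
\end{theorem}
\begin{proof}
Take $J$, $B$ and $z^k$ from Lemma \ref{ver}, and $d$ as in Lemma \ref{eb}. By Lemma \ref{sum}, the error bound applies to $(\hat z^k,w^k)$ for large $k$. Hence $\|Bz^k-\omega\|\le C\rho_k$, and \eqref{link} gives
\[
\|M(x^{k+1}-x^{k+1-\tau})\|\le C(\rho_k+\rho_{k+1}).
\]
For $\alpha>2$ the right side is summable by Lemma \ref{sum}, which proves (1). Under \eqref{inj} the last inequality implies \eqref{step}, so $\alpha>1$ suffices and $\sum_k\|x^{k+\tau}-x^k\|<\infty$. Thus $x^k$ converges along each residue class modulo $\tau$. Since $\Phi$ is closed, we may pass to the limit in $\ell_k(x^{k+1})\le\ell_k(x)$ along these classes. The limits therefore form a cycle of \eqref{it} with zero errors.
\end{proof}

\begin{remark}
The exceptional set cannot be removed. Let $f=\frac12\|\cdot\|^2$ on $\R^2$, $h=0$, $d=0$ and $\gamma>1$. Let $g$ be the indicator function of the cube roots of unity $v_0,v_1,v_2$, indexed modulo $3$. With $x^0=v_0$ and $e^k=2^{-k}v_{k+1}$, every proximal step has a unique solution, and $x^k=v_k$ has period three. On the other hand, if $\Phi$ is strongly convex, then $\|z^{k+1}-z^k\|^2\le CG_k$. In that easy case \eqref{step} holds directly, and conclusion (2) is true for every $d$ without \eqref{inj}.
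\end{remark}

\section{Periodicity analysis}
We now fix $\psi$, set $d=0$ and let the penalty vary. We assume only that $\nabla\psi$ is Lipschitz.

\begin{definition}
Distinct points $x_0,\dots,x_{p-1}$, indexed modulo $p$, form a \emph{strict cycle} for $g$ if $\prox_{\gamma g}(\nabla\psi(x_i))=\{x_{i+1}\}$ for all $i$. The cycle is \emph{absorbing} if $\prox_{\gamma g}(\nabla\psi(x)+e)=\{x_{i+1}\}$ for all $(x,e)$ near $(x_i,0)$. We denote by $\Per(\psi)$ the set of periods of strict cycles, as $g$ ranges over the closed semi-algebraic functions.
\end{definition}

\begin{definition}
A closed semi-algebraic $g$ with compact domain is \emph{chaotic} if there are $\varepsilon>0$ and disjoint compact sets $K_0,K_1$ with the following property. For all errors with $\sup_k\|e^k\|\le\varepsilon$ and every binary sequence $(i_k)$, some $x^0$ generates a sequence in which every proximal step has a unique solution and $x^{2k}\in K_{i_k}$ for all $k$.
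\end{definition}

A linear perturbation of $f$ acts as a constant error. Absorbing cycles and chaos therefore persist for an open set of $d$, and no genericity assumption on $d$ removes them.

Two observations will be used repeatedly. First, \eqref{it} involves $\nabla\psi$ only as a linear form. We may therefore change coordinates affinely, and we may add the same linear function to $\psi$ and $\Phi$. We may also restrict $\psi$ to an affine subspace, by setting $\Phi=+\infty$ outside it.

Second, let $I_0,I_1$ be disjoint compact intervals. Suppose that continuous interval maps $T_k$ satisfy
\begin{equation}\label{cover}
T_k(I_0)\cap T_k(I_1)\supset I_0\cup I_1 .
\end{equation}
By the usual nested interval argument \cite{LY}, every itinerary through $I_0$ and $I_1$ is realized by an orbit. If $T_k=T$ for all $k$, then $T$ has points of every least period.

The first lemma is a strict form of Rockafellar's theorem on cyclic monotonicity \cite[Theorem 24.8]{Roc}.

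\begin{lemma}\label{assign}
For distinct points $x_0,\dots,x_{p-1}$, the following are equivalent.
\begin{enumerate}
\item They form a strict cycle for some $g$.
\item The shift $\pi(i)=i+1$ is the only permutation that maximizes
\[
W(\pi)=\sum_i\ip{\nabla\psi(x_i)}{x_{\pi(i)}}.
\]
\item They form an absorbing cycle for a closed semi-algebraic $g$ with compact domain, for which $\prox_{\gamma g}$ is single-valued and Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (3) implies (1). Under (1), $x_{i+1}$ is the only minimizer of $\Phi-\ip{\nabla\psi(x_i)}{\cdot}$. Comparing it with $x_{\pi(i)}$ and summing over $i$ gives (2).

Assume (2), and put $u_i=\nabla\psi(x_{i-1})$. For $i\ne j$, give the edge $i\to j$ the weight $\ip{u_i}{x_j-x_i}+\delta$. By (2), every directed cycle has negative weight when $\delta>0$ is small. Let $c_j$ be the largest weight of a path ending at $j$, the empty path included. Then $c_j\ge c_i+\ip{u_i}{x_j-x_i}+\delta$ for $i\ne j$. On a large closed ball define
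\[
\Phi(x)=\max_i\bigl\{c_i+\ip{u_i}{x-x_i}+\varepsilon\|x-x_i\|+\varepsilon\|x-x_i\|^2\bigr\},
\]
and put $\Phi=+\infty$ elsewhere. This function is strongly convex. For small $\varepsilon$ we have $\Phi(x_j)=c_j$, so its subdifferential at $x_j$ contains the ball of radius $\varepsilon$ around $u_j$. Hence $g=(\Phi-\frac12\|\cdot\|^2)/\gamma$ satisfies (3).
\end{proof}

\begin{lemma}\label{fold}
If $\psi$ is neither convex nor concave on some line, then there is a chaotic penalty, and $\Per(\psi)$ contains every positive integer.
\end{lemma}
\begin{proof}
We may assume that $N=1$. Since $\psi'$ is not monotone, there are $t_0<t_1<t_2$ and $\mu$ such that $\psi'(t_1)$ lies strictly on one side of $\mu$, while $\psi'(t_0)$ and $\psi'(t_2)$ lie strictly on the other. Let $\Phi(t)=\mu t+\lambda t^2/2$ on $[t_0,t_2]$, and $\Phi=+\infty$ elsewhere. One step sends $t$ to the projection of $(\psi'(t)+e-\mu)/\lambda$ onto $[t_0,t_2]$.

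For small $\lambda>0$ and small $e$, this continuous map sends $t_0$ and $t_2$ to one endpoint, and a fixed interval $[t_1-\delta,t_1+\delta]$ to the other. Thus \eqref{cover} holds for $I_0=[t_0,t_1-\delta]$ and $I_1=[t_1+\delta,t_2]$. Every step has a unique solution, so the periodic orbits are strict cycles.
\end{proof}

The following elementary fact is related to the classical description of doubly ruled surfaces. We include a proof and do not claim it as new.

\begin{lemma}\label{lines}
If $\psi$ is convex or concave on each line, then $\psi$ is convex, concave or quadratic.
\end{lemma}
\begin{proof}
Call a line \emph{positive} if $\psi$ is not concave on it, and \emph{negative} if $\psi$ is not convex on it. These conditions are open and exclusive, and $\psi$ is affine on all other lines. We assume that both types occur and show that $\psi$ is quadratic.

Let $N=2$. By openness, some positive line crosses some negative line. Rotating one into the other about the crossing point, once in each direction, we find two distinct lines on which $\psi$ is affine. Take them as axes, and subtract an affine function so that $\psi$ vanishes on both. After reflections and a change of sign, $\psi>0$ at some point of the open first quadrant.

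A line of negative slope through that point meets the axes on either side of it. Hence $\psi$ is concave on this line, positive between the axes and negative beyond them. Any two points of the open first quadrant are joined inside it by two segments of negative slope, so $\psi>0$ on the whole open quadrant. It follows that $\psi<0$ on the open second and fourth quadrants. The same argument, started from the second quadrant, gives $\psi>0$ on the third.

Consequently, among the lines that miss the origin, $\psi$ is concave on those of negative slope and convex on those of positive slope. A line parallel to an axis is a limit of both kinds, so $\psi$ is affine on it. Therefore $\psi(s,t)=st\,\psi(1,1)$.

For general $N$, we now know that $\psi$ is convex, concave or quadratic on each plane. A finite convex function that is affine on one line is affine on all parallel lines. Hence parallel lines have the same type. Fix a negative direction $v$. For every positive direction $u$, the function $\psi$ is quadratic on each plane parallel to $u$ and $v$. Thus $\partial_u^3\psi=0$ in the sense of distributions for an open set of $u$. By polarization, all third derivatives vanish.
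\end{proof}

It remains to treat concave $\psi$. We call $\psi$ a \emph{concave ridge function} if it is the sum of an affine function and $\chi(\ip{a}{x})$, with $\chi:\R\to\R$ concave.

\begin{lemma}\label{conc}
Let $\psi$ be concave, and neither quadratic nor a concave ridge function. Then there is a chaotic penalty, and $\Per(\psi)$ contains every positive integer.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a plane.} If $\psi$ is affine on a line with direction $u$, the gradient inequality shows that $\ip{\nabla\psi}{u}$ is constant on $\R^N$. Such directions form a subspace $V$. Up to a linear term, $\psi(x)$ depends only on the projection of $x$ onto $V^\perp$. By hypothesis, $\dim V^\perp\ge2$ and $\psi$ is not quadratic on some line in $V^\perp$. Restricting to a plane in $V^\perp$ through that line, we may assume that $N=2$ and that $\psi$ is not quadratic and is affine on no line.

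The range of $\nabla\psi$ then lies in no line. It has nonempty interior, because the range of the gradient of the convex function $-\psi$ contains the interior of the domain of its conjugate. By the area formula, $\nabla\psi$ has an invertible derivative $H_a$ at some point $a$. This matrix is symmetric and negative definite. We normalize so that
\[
a=0,\qquad \nabla\psi(0)=0,\qquad H_0=-I .
\]

\emph{Step 2: chaos and even periods.} Suppose that the Hessian $H_b$ were a multiple of $I$ wherever it exists. Then $\psi_{12}=0$ and $\psi_{11}=\psi_{22}$ as distributions, and all third derivatives would vanish. Hence there are a point $b\ne0$ and a vector $n$ such that $H_0n$ and $H_bn$ are linearly independent. Let $v_1,v_2$ be the basis dual to $H_0n,H_bn$. Concavity and $H_0=-I$ give $\ip{\nabla\psi(b)}{b}<0$, so we can choose $c$ with $0<c<-\ip{\nabla\psi(b)}{b}$.

For $t\in[-1,1]$ and small $\delta>0$, put
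\[
S(t)=8t^2-1,\qquad y(t)=\delta tn,\qquad z(t)=b+\delta\bigl(tv_1+S(t)v_2\bigr).
\]
Let $\Phi=+\infty$ outside these two arcs, and define
\[
\Phi(y(t))=c+\ip{\nabla\psi(b)}{y(t)}+\tfrac12\delta^2t^2,\qquad
\Phi(z(t))=\tfrac12\delta^2t^2 .
\]
Let the errors have norm at most $\delta^2$. By the choice of $c$, for small $\delta$ a step from either arc lands on the other. Up to an additive constant and the factor $\delta^2$, the function of $t$ that is minimized equals
\[
\begin{array}{ll}
\frac12t^2-(s+o(1))\,t-o(1)\,S(t)&\text{for a step from }y(s),\\[3pt]
\frac12t^2-(S(s)+o(1))\,t&\text{for a step from }z(s).
\end{array}
\]
The coefficients $o(1)$ do not depend on $t$. They are continuous in $s$, and they tend to zero with $\delta$, uniformly in $s$ and in the error.

Both functions are strongly convex in $t$ for small $\delta$, so each step has a unique solution. Two steps define a continuous map of the parameter of the arc $y$. This map is uniformly close to $\min\{S,1\}$. Since $S(\pm\frac18)=-\frac78$ and $S(\pm\frac12)=1$, condition \eqref{cover} holds with $I_0=[-\frac12,-\frac18]$ and $I_1=[\frac18,\frac12]$. The penalty is therefore chaotic and has strict cycles of every even period.

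\emph{Step 3: odd periods.} Period one always occurs, by Lemma \ref{assign}. Suppose that an odd $p\ge3$ is not in $\Per(\psi)$. Call distinct points $x_0,\dots,x_{p-1}$ \emph{tight} if each of the two shifts $i\mapsto i\pm1$ has a larger value of $W$ than every other permutation. Tightness is an open condition. By Lemma \ref{assign}, the two shifts have equal values at every tight configuration, that is,
\[
\sum_i\ip{\nabla\psi(x_i)}{x_{i+1}-x_{i-1}}=0 .
\]
Taking the mixed difference in $x_0$ and $x_1$, we obtain, for all small $u$ and $v$,
\[
\ip{\nabla\psi(x_0+u)-\nabla\psi(x_0)}{v}=\ip{\nabla\psi(x_1+v)-\nabla\psi(x_1)}{u}.
\]
The right side is linear in $u$. Hence $\nabla\psi$ is affine near $x_0$ whenever the configuration is tight.

Given $x_0\ne0$, let $x_j$ be its rotation by the angle $j\pi(p-1)/p$. These points are the vertices of a regular $p$-gon, and $-\ip{x_i}{x_j}$ is largest exactly for $j=i\pm1$. As $p$ is odd, the two shifts are the only permutations that send every $i$ to a neighbor. Indeed, a transposition would leave a path with an odd number of vertices to be covered by transpositions. So this configuration is tight if $\nabla\psi(x_j)=-x_j$ for all $j$. It is also tight for all small $x_0\neq0$, because $\nabla\psi(x)=-x+o(\|x\|)$.

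Thus $\nabla\psi$ is locally affine on a punctured disc around $0$. By connectedness it is affine there, and so it equals $-x$. Let $R$ be the supremum of the radii of the discs around $0$ on which $\nabla\psi(x)=-x$. If $R$ were finite, the configurations with $\|x_0\|=R$ would be tight. Then $\nabla\psi$ would be affine, and hence equal to $-x$, near every point of that circle. By compactness this contradicts the definition of $R$. Therefore $R=\infty$ and $\psi$ is quadratic, contrary to Step 1.
\end{proof}

\begin{theorem}[Classification]\label{main2}
Let $f-h$ have a Lipschitz gradient on $\R^N$, and let $\gamma>0$. Exactly one of the following holds.
\begin{enumerate}
\item The function $\psi$ is convex, and $\Per(\psi)=\{1\}$.
\item The function $\psi$ is not convex, it is quadratic or a concave ridge function, and $\Per(\psi)=\{1,2\}$.
\item There is a chaotic penalty. Moreover, every positive integer is the period of an absorbing cycle for some semi-algebraic penalty with compact domain and a single-valued Lipschitz proximal map.
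\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma \ref{assign}, by which $1\in\Per(\psi)$. If $\psi$ is convex, then
\[
W(\pi)-W(\mathrm{id})\le\sum_i\bigl(\psi(x_{\pi(i)})-\psi(x_i)\bigr)=0,
\]
so no other period occurs. If $\psi$ is not convex, some pair satisfies $\ip{\nabla\psi(x_0)-\nabla\psi(x_1)}{x_0-x_1}<0$, so $2\in\Per(\psi)$.

If $\psi$ is quadratic, then $W(\pi)=W(\pi^{-1})$, and a unique maximizer is an involution. Now let $\psi$ be a concave ridge function, and put $t_i=\ip{a}{x_i}$ along a strict cycle. Exchanging the images of two indices $i\neq j$ gives
\[
(\chi'(t_i)-\chi'(t_j))(t_{i+1}-t_{j+1})>0 .
\]
So the $t_i$ are distinct and the shift reverses their order. It is again an involution. In both cases $p\le2$.

For every other $\psi$, statement (3) follows from Lemmas \ref{lines} and \ref{fold} if $\psi$ is not concave, and from Lemma \ref{conc} if it is. Lemma \ref{assign} turns the strict cycles into absorbing ones.
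\end{proof}

\section{Applications to several nonconvex algorithms}
\subsection{Inexact iterative hard thresholding}
Let $\mathcal C$ be a closed semi-algebraic cone with projection $P_{\mathcal C}$, and consider
\begin{equation}\label{iht}
x^{k+1}\in P_{\mathcal C}\bigl(x^k-\gamma M^\top(Mx^k-d)+e^k\bigr).
\end{equation}
This is \eqref{dc} for $f=\frac12\|Mx-d\|^2$, with $h=0$ and $g$ the indicator function of $\mathcal C$. For the cone of $s$-sparse vectors, \eqref{inj} holds when $\ker M$ contains no nonzero $2s$-sparse vector. For the matrices of rank at most $r$, it holds when $\ker M$ contains no nonzero matrix of rank at most $2r$.

\begin{proposition}
Assume \eqref{inj} on $\mathcal C$, and let $0<\gamma<2/\|M\|^2$. For almost every $d$, every sequence generated by \eqref{iht} with $\|e^k\|=O(k^{-\alpha})$, $\alpha>1$, converges to a cycle of period at most two. Its even and odd subsequences have finite length.
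\end{proposition}
\begin{proof}
For $x\in\mathcal C$, condition \eqref{inj} gives a constant $\lambda\in(0,1)$ with
\[
\|x-\gamma M^\top Mx\|^2\le\|x\|^2-\gamma(2-\gamma\|M\|^2)\|Mx\|^2\le\lambda^2\|x\|^2 .
\]
Projection onto a cone does not increase the norm. Hence $\|x^{k+1}\|\le\lambda\|x^k\|+C$ for $k\ge1$. The sequence is bounded, and Theorem \ref{main1} applies.
\end{proof}

Period two occurs for an open set of data. Take $N=2$, $M=I$, $s=1$ and $1<\gamma<2$. For $d$ near $(1,1)$, the exact iteration exchanges $(\gamma d_1,0)$ and $(0,\gamma d_2)$.

The quadratic loss is essential even for this penalty. On $\R^p$, $p\ge3$, let $\phi$ be a compactly supported semi-algebraic $C^2$ function that equals $\sum_jx_j^2x_{j+1}$ for $\|x\|\le2$, with indices modulo $p$. Take $\gamma=1$, $s=1$ and
\[
f(x)=\tfrac12\|x\|^2-(1-\varepsilon)\sum_jx_j-\varepsilon\phi(x).
\]
The forward step sends the $i$th unit vector to the vector with entry $1$ in position $i+1$ and $1-\varepsilon$ elsewhere. Near these points the iteration is $O(\varepsilon)$-Lipschitz. For small $\varepsilon>0$ the unit vectors thus form an attracting cycle of period $p$, although $\nabla^2f=I+O(\varepsilon)$.

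\subsection{Inexact proximal gradient algorithm}
\begin{proposition}
Let $h=0$, let $f$ be convex, and let $L>0$ be the smallest Lipschitz constant of $\nabla f$. Suppose that $\gamma>1/L$ and that $f$ is not $\frac1\gamma$-strongly convex. Then either $f$ is quadratic and Theorem \ref{main1} applies, or case (3) of Theorem \ref{main2} holds.
\end{proposition}
\begin{proof}
If $\psi$ were convex, then $\nabla f$ would be $\frac1\gamma$-Lipschitz. If $\psi$ were concave, then $f$ would be $\frac1\gamma$-strongly convex. The claim follows from Theorem \ref{main2}.
\end{proof}

In particular, nonconstant logistic and Huber losses admit a chaotic penalty at every stepsize above $1/L$. There is no intermediate range in which only period two appears.

\subsection{Inexact DC algorithm}
For $\gamma\le1/L_f$ the function $\psi$ is convex. For semi-algebraic data, Theorem \ref{main1} then applies with $\tau=1$, including at the endpoint $\gamma=1/L_f$, where sufficient descent can fail. For longer steps, linearizing $h$ can destroy the period-two property.

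\begin{proposition}
Let $f=\frac12\|Mx-d\|^2$, where $M\neq0$ has a nontrivial kernel. Let $h$ be non-affine with a bounded gradient. Then case (3) of Theorem \ref{main2} holds for every $\gamma>1/\|M\|^2$.
\end{proposition}
\begin{proof}
The matrix $I-\gamma M^\top M$ is indefinite and $h$ grows at most linearly, so $\psi$ is neither convex nor concave. Since $h$ is not quadratic, neither is $\psi$.
\end{proof}

The hypothesis on $h$ covers the smooth functions that are subtracted in the usual DC decompositions of the MCP and SCAD penalties. If a semi-algebraic $-h$ is kept inside the proximal step instead, the smooth part is quadratic and Theorem \ref{main1} applies.

\section{Conclusion}
With a nonconvex penalty, the range $\gamma<2/L_f$ does not guarantee convergence of \eqref{dc}. For a quadratic smooth part and a generic linear term, bounded sequences converge to cycles of period at most two, at every stepsize. Outside the convex, quadratic and concave ridge cases, suitable penalties produce all periods and chaos.

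Two points remain open. For concave ridge functions we have determined the periods but have not proved convergence under errors. We also do not know whether $\alpha>2$ is needed in Theorem \ref{main1}(1).

\end{document}
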